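# Lower Bounds for the Logic of Conditional Probability Systems with Conjunctive Conditioning Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for Guarino's logic of type structures for conditional probability systems, in which players condition on conjunctions of literals. When all finite conjunctions are conditioning events, satisfiability of finite formulae is NEXPTIME-complete. Hardness holds for one player and for conjunctions of unnested statements of the form "given these at most seven literals, that literal is certain". When there are countably infinitely many propositions, and all conjunctions, finite or infinite, are conditioning events and may occur in formulae, there is a computable set of certainty statements that is satisfiable if and only if the continuum hypothesis holds. Another such set is unsatisfiable, yet has a model over every family of fewer than continuum many conjunctions that includes its own.

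## 1 Introduction

A player in a dynamic game needs beliefs after observations to which she had given probability zero. Conditional probability systems [20, 18] supply them. They attach a probability measure to each conditioning event and link the measures of nested events by the chain rule. Battigalli and Siniscalchi [1] built a universal type structure for such systems on Polish spaces. Guarino [13] removed the topological assumptions and, following Meier [16], described the universal structure by an infinitary logic. In that logic a player conditions on sets of literals, and the calculus allows conjunctions of size continuum even when there are only countably many propositions.

Related logics need much less. Without conditioning, the finitary logic of type spaces has a finitary axiomatization [14], and rules with countably many premises give strong completeness for countable languages of Markov processes [15]. Satisfiability of unnested linear statements about probabilities is NP-complete [11]. So is the coherence, in de Finetti's sense, of bounds on conditional probabilities, which corresponds to allowing *every* nonempty event as a condition [2, 12]. This suggests two questions about the logic of [13]:

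1. Can the satisfiability of a finite formula be settled by looking at the conditioning events that it mentions and at a few others?
2. Do countable derivations suffice when there are countably many propositions and the premises are countably many finitary formulae?

Both answers are negative, and the simplest formulae of the language already show it. Call a formula a *certainty statement* if it says that a fixed player, given a condition, assigns probability one to a literal. With countably infinitely many propositions, we prove the following.

* If all finite conditions are conditioning events, satisfiability of finite formulae is NEXPTIME-complete. Hardness holds for conjunctions of certainty statements with at most seven literals in each condition (Theorem 2).
* There are sets of certainty statements of size polynomial in $n$ whose inconsistency cannot be seen from fewer than $2^n$ further conditions. With infinite conditions, there is a computable set that needs $2^{\aleph_0}$ of them (Theorem 3).
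* If all conditions, finite or infinite, are conditioning events and may occur in formulae, then every $\Sigma^2_1$ sentence is equivalent to the satisfiability of a computable set of certainty statements. We give such a set explicitly for the continuum hypothesis (Theorem 4).

All the lower bounds come from one construction (Theorem 1). Three beliefs that override one another in a cycle impose a constraint on a whole range of conditioning events that the formula never names.

It has been known since Császár [5] that the chain rule on a restricted family of events permits cycles that no system defined on all events can have. Our contribution is to show how much such cycles can express. The earlier hardness results beyond NP for unnested probabilistic languages that we know of use richer inputs. Products of probabilities give $\exists\mathbb R$-completeness [17], and adding summation operators gives completeness for a succinct version of that class [24]. Emerson [8] studies the compatibility of conditionals presented by circuits. Nested operators without conditioning are treated in [10]. On the qualitative side, Cantone, Giarlotta and Watson [4] study the extension of partial choice functions to all menus. Our hard instances contain no arithmetic, no succinct notation and no nesting.

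### 1.1 A Caveat on Conditioning Events

In [13] the conditions are the nonempty consistent sets $\Phi$ of literals, and each may occur in a finitary formula. We take the event corresponding to $\Phi$ to be the set of all states that satisfy $\Phi$. The displayed definition in [13, §3.2] would literally admit some smaller sets too, but the semantics there needs a single event for each $\Phi$.

That paper also assumes that the family of conditioning events is countable, and remarks in a footnote that its logical part needs this. With infinitely many propositions, one must therefore either restrict the conditions, most naturally to the finite ones, or give up countability. Theorem 2 and the finite part of Theorem 3 hold under either choice. The other results show what giving up countability costs.

Our arguments are semantic and use no property of the calculus $H_B$ of [13]. (Its schema U4 has to be restricted to formulae $\varphi$ that imply $\Psi$, since it fails for $\varphi=\neg\Psi$.)

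### 1.2 Synopsis

Section 2 proves two extension lemmas, and Section 3 recalls the logic. Section 4 contains the main construction. Sections 5, 6 and 7 apply it to complexity, to the size of derivations and to the continuum hypothesis.

## 2 Preliminaries

We work in ZFC, and "countable" includes "finite". Let $X$ be a nonempty countable set of propositions. A *state of nature* is a subset of $X$, and $S:=\wp(X)$ carries the product $\sigma$-algebra. For $L\subseteq U\subseteq X$, the *face* $[L,U]$ is the set $\{x\mid L\subseteq x\subseteq U\}$.

A *condition* is a nonempty consistent set of literals. We identify it with the face of states that satisfy it, so the conditions are the faces other than $S$. Its *length* is its number of literals.

**Notation.** $\mathcal B_{\rm all}$ is the family of all conditions, and $\mathcal B_{\rm fin}$ is the family of those of finite length. Both are closed under nonempty intersections. The letter $\mathcal B$ denotes a subfamily of $\mathcal B_{\rm all}$.

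**Definition 1 (Conditional Probability System).** A *CPS on $S$ over $\mathcal B$* is a family $(\mu_B)_{B\in\mathcal B}$ of $\sigma$-additive probability measures on $S$ such that $\mu_B(B)=1$ and
$$B\subseteq C,\quad \mu_C(B)>0\quad\Longrightarrow\quad \mu_B=\mu_C(\,\cdot\mid B).$$
For a measurable space $H$, a CPS on $S\times H$ is defined likewise, with $B\times H$ in place of $B$.

The displayed implication is the usual chain rule.

**Remark 1.** If $B,C,B\cap C\in\mathcal B$ and both $\mu_B$ and $\mu_C$ give positive mass to $B\cap C$, then their conditionals on $B\cap C$ agree. Both equal $\mu_{B\cap C}$.

**Definition 2 (Patches and Selectors).** A *patch* is a pair $(C,\nu)$, where $C$ is a condition and $\nu$ is a probability measure with $\nu(C)=1$. Patches $(C,\nu)$ and $(C',\nu')$ are *compatible* if one of the measures vanishes on $C\cap C'$ or their conditionals on $C\cap C'$ agree. A patch $(C,\nu)$ *captures* a face $D$ if $D\subseteq C$ and $\nu(D)>0$.

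A *selector* assigns to each face $D$ a point $d(D)\in D$, in such a way that $d(D)\in D'\subseteq D$ implies $d(D')=d(D)$.

Thus a selector is a choice function that is independent of irrelevant alternatives. One example is the *top selector* $d([L,U]):=U$. We write $(C,c)$ for the Dirac patch $(C,\delta_c)$. Two Dirac patches $(C,c)$ and $(C',c')$ are compatible exactly when $c\in C'$ and $c'\in C$ together imply $c=c'$.

**Lemma 1 (Extension).** *Let $\mathcal P$ be a set of pairwise compatible patches and let $d$ be a selector. Suppose that, for all $D\in\mathcal B$ and $(C,\nu)\in\mathcal P$,*
$$d(D)\in C\ \text{ and }\ \nu(D)>0\quad\Longrightarrow\quad\text{some patch of $\mathcal P$ captures $D$.}\tag{1}$$
*Then there is a CPS $\mu$ over $\mathcal B$ with $\mu_C=\nu$ whenever $(C,\nu)\in\mathcal P$ and $C\in\mathcal B$.*

*Proof.* If $(C,\nu)\in\mathcal P$ captures $D$, put $\mu_D:=\nu(\cdot\mid D)$. By compatibility this does not depend on the patch. If no patch captures $D$, put $\mu_D:=\delta_{d(D)}$.

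Let $D'\subseteq D$ belong to $\mathcal B$, with $\mu_D(D')>0$. If a patch captures $D$, it captures $D'$ too, and the chain rule holds. Otherwise $d(D)\in D'$, so $d(D')=d(D)$. A patch $(C,\nu)$ capturing $D'$ would have $d(D)\in C$ and $\nu(D)>0$, contrary to (1). Hence $\mu_{D'}=\mu_D$. ∎

The second lemma adds unused propositions. Given $p_0\in X_0\subseteq X$, define $\iota:\wp(X_0)\to S$ by $\iota(s):=s\cup(X\setminus X_0)$ if $p_0\in s$, and $\iota(s):=s$ otherwise. For a condition $B$, the set $\iota^{-1}(B)$ is described by replacing each proposition outside $X_0$ by $p_0$. It is therefore empty or a condition over $X_0$.

**Lemma 2 (Fresh Propositions).** *Let $H$ be a nonempty measurable space. Let $\mu$ be a CPS on $\wp(X_0)\times H$ over a family that contains every nonempty $\iota^{-1}(B)$ with $B\in\mathcal B$. Then there is a CPS $\mu'$ on $S\times H$ over $\mathcal B$ such that $\mu'_B$ is the image of $\mu_{\iota^{-1}(B)}$ under $\iota\times\mathrm{Id}_H$ whenever $\iota^{-1}(B)\ne\varnothing$.*

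*Proof.* Fix $h\in H$. For the remaining $B=[L,U]$, let $\mu'_B:=\delta_{(U,h)}$. Suppose that $B\subseteq C$ and $\mu'_C(B\times H)>0$. If $\iota^{-1}(C)\neq\varnothing$, then $\iota^{-1}(B)\ne\varnothing$, and the chain rule passes to the images. Otherwise both preimages are empty, and $B$ contains the top of $C$, which is then also the top of $B$. ∎

## 3 Logic for Type Structures

Fix a nonempty countable set $I$ of players. The next two definitions are those of [13], with the family $\mathcal B$ as a parameter.

### 3.1 Syntax

**Definition 3 (Finitary Formulae).** Formulae are built from $\top$ and the propositions by $\neg$, $\wedge$ and the operators $\mathbf p^\alpha_{j,B}$, where $j\in I$, $B\in\mathcal B$ and $\alpha\in\mathbb Q\cap[0,1]$.

A formula is *finite* if all its conditions have finite length. It is then an ordinary string, with rationals written in binary. A *certainty statement* is a formula $\mathbf p^1_{j,B}(\lambda)$, where $\lambda$ is a literal and $j$ is one player fixed once and for all. A set of certainty statements is *computable* if it has an enumeration $\mathbf p^1_{j,B_k}(\lambda_k)$ in which $\lambda_k$ is computable from $k$ and the relation "the literal $\lambda$ belongs to the condition $B_k$" is decidable.

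### 3.2 Semantics

**Definition 4 (Type Structure).** A *type structure over $\mathcal B$* consists of measurable spaces $(T_j)_{j\in I}$ and, for each $t_j\in T_j$, a CPS $(m_{j,B}(t_j))_{B\in\mathcal B}$ on $S\times\prod_iT_i$. The maps $t_j\mapsto m_{j,B}(t_j)(E)$ must be measurable for all events $E$, and the marginal of $m_{j,B}(t_j)$ on $T_j$ must be $\delta_{t_j}$.

A proposition holds at $(s,t)$ if it belongs to $s$. The formula $\mathbf p^\alpha_{j,B}(\varphi)$ holds at $(s,t)$ if $m_{j,B}(t_j)$ gives mass at least $\alpha$ to the states where $\varphi$ holds. A set of formulae is *satisfiable over $\mathcal B$* if all its members hold at one state of some type structure over $\mathcal B$.

**Remark 2.** Consider a set of Boolean combinations of formulae $\mathbf p^\alpha_{j,B}(\psi)$, with a single $j$ and propositional $\psi$. It is satisfiable over $\mathcal B$ if and only if some CPS on $S$ over $\mathcal B$ satisfies it. In one direction, take marginals on $S$. In the other, give every player a single type.

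## 4 Expressiveness

We shall show that certainty statements express propositional formulae with partially ordered quantifiers.

**Definition 5 (Dependency Formula).** A *dependency formula* $\mathsf H$ consists of:

* disjoint countable sets $W$ and $Y$ of *universal* and *existential* Boolean variables;
* a set $W_y\subseteq W$ for each $y\in Y$;
* a *matrix*, built from the variables by negation and countable conjunctions and disjunctions.

It is *true on* $\mathcal W\subseteq\wp(W)$ if there are functions $g_y:\wp(W_y)\to\{0,1\}$ such that the matrix holds at every $w\in\mathcal W$ when each $y$ is given the value $g_y(w\cap W_y)$. It is *true* if it is true on $\wp(W)$.

We call $\mathsf H$ *finite* if all these data are finite. We call it *effective* if $W$, $Y$ and the relation $k\in W_y$ are decidable, and the matrix has a decidable syntax tree of finite height with computable labels.

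**Theorem 1 (Encoding).** *For every dependency formula $\mathsf H$ there are a countable set $X\supseteq W$ and a countable set $\Gamma(\mathsf H)$ of certainty statements over $X$ with the following properties.*

1. *If $\Gamma(\mathsf H)$ is satisfiable over $\mathcal B_{\rm all}$, then $\mathsf H$ is true.*
2. *Let $\mathcal B$ contain the conditions of $\Gamma(\mathsf H)$. If $\mathsf H$ is true on*
$$\mathcal W(\mathcal B):=\{U\cap W\mid [\varnothing,U]\in\mathcal B\text{ does not occur in }\Gamma(\mathsf H)\},$$
*then $\Gamma(\mathsf H)$ is satisfiable over $\mathcal B$.*
3. *If $\mathsf H$ is finite, then $X$ and $\Gamma(\mathsf H)$ are finite and computable in polynomial time, and every condition in $\Gamma(\mathsf H)$ has length at most $7$. If $\mathsf H$ is effective, then $\Gamma(\mathsf H)$ is computable, uniformly in $\mathsf H$.*

*In particular, $\Gamma(\mathsf H)$ is satisfiable over $\mathcal B_{\rm all}$ if and only if $\mathsf H$ is true.*

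Section 4.1 shows how to impose one constraint on many conditions at once. Section 4.2 expresses $\mathsf H$ by such constraints.

### 4.1 Quantifying over Conditions

**Definition 6 (Rule).** A *rule* on a countable set $N$ is a tuple $r=(P,J,K,K')$ with $P\subseteq J\subseteq K\subseteq K'\subseteq N$ and $J\neq\varnothing$. Its *range* is $\{V\mid K\subseteq V\subseteq K'\}$. Its *pattern* is $\{x\mid x\cap J=P\}$.

The rule is meant to say that the pattern has probability zero given $[\varnothing,V]$, for every $V$ in the range.

Let $R$ be a countable family of at least two rules, and put $X:=N\sqcup(R\times\mathbb Z_3)$. For $r=(P,J,K,K')\in R$, define three *blocks*, their union and a face:
$$A^r_i:=(R\setminus\{r\})\times\{i\}\quad(i\in\mathbb Z_3),\qquad A^r:=A^r_0\cup A^r_1\cup A^r_2,\qquad F_r:=[\varnothing,K'\cup A^r].$$
Since $(r',i)\in A^r_i$ for $r'\ne r$,
$$\text{a point that includes a block of $r$ lies in no $F_{r'}$ with $r'\neq r$.}\tag{2}$$

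**Definition 7 (Pins).** For $r\in R$, consider the three points
$$c^r_0:=A^r_0\cup A^r_1\cup P,\qquad c^r_1:=A^r_1\cup A^r_2\cup(K\setminus P),\qquad c^r_2:=A^r_2\cup A^r_0\cup(K\setminus P).$$
The *pins* of $r$ are the following Dirac patches:

* the *cycle pins* $(C^r_a,c^r_i)$, for $i\in\mathbb Z_3$ and $a\in A^r_i$, where $C^r_a:=\{x\in F_r\mid a\in x\}$;
* the *pattern pin* $(C^r_*,c^r_0)$, where $C^r_*:=\{x\in F_r\mid x\cap J=P\}$.

Let $\Gamma(R)$ consist of the statements $\mathbf p^1_{j,C}(\lambda)$, where $(C,c)$ is a pin and $\lambda$ is a literal true at $c$.

As $X$ is countable, a CPS satisfies $\Gamma(R)$ if and only if $\mu_C=\delta_c$ for every pin $(C,c)$. We omit the superscript $r$ when the rule is fixed.

**Proposition 1 (The Pins Enforce the Rules).** *Let $\mu$ be a CPS over $\mathcal B_{\rm all}$ that satisfies $\Gamma(R)$. If $V$ is in the range of $r\in R$, then the pattern of $r$ is null for $\mu_{[\varnothing,V]}$.*

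*Proof.* The face $E:=[\varnothing,V\cup A^r]$ contains $c_0,c_1,c_2$. For each pin $(C,c)$ of $r$, the chain rule gives first $\mu_{C\cap E}=\delta_c$ and then $\mu_E(C\setminus\{c\})=0$.

For $a\in A_{i+1}$ we have $c_i\in C_a\setminus\{c_{i+1}\}$. So the three points $c_i$ are null as well, and $\mu_E(C)=0$ for every pin $(C,c)$ of $r$.

The countably many faces $C_a$ cover $E\setminus[\varnothing,V]$. Hence $\mu_E([\varnothing,V])=1$ and $\mu_{[\varnothing,V]}=\mu_E$. The claim now follows from $\mu_E(C_*)=0$. ∎

The converse says that the pins impose nothing else on Dirac beliefs. It requires us to define beliefs on all the other faces.

**Proposition 2 (The Pins Enforce Only the Rules).** *Let $\mathcal B$ contain the faces of all pins. Let $\mathcal V\subseteq\wp(N)$, and let a point $x_V\subseteq V$ be given for each $V\in\mathcal V$. Assume that:*

* *(a) if $x_V\subseteq V'$ and $x_{V'}\subseteq V$, then $x_V=x_{V'}$;*
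* *(b) if $V\in\mathcal V$ is in the range of $r$, then $x_V$ is not in the pattern of $r$;*
* *(c) if $[\varnothing,U]\in\mathcal B$ is not the face of a pin and $U\cap N$ is in the range of some rule, then $U\cap N\in\mathcal V$.*

*Then some CPS over $\mathcal B$ satisfies $\Gamma(R)$.*

*Proof.* For each $r$ and each $V\in\mathcal V$ in its range, call $([\varnothing,V\cup A^r],x_V)$ a *range patch* of $r$. Let $\mathcal P$ consist of all pins and range patches. The faces of all patches of $r$ lie in $F_r$. We verify the hypotheses of Lemma 1.

*Step 1: compatibility.* Two range patches are compatible by (a). A pin is compatible with every patch of another rule by (2). A pin and a range patch of the same rule are compatible because $x_V$ lies in no $C_a$ and, by (b), not in $C_*$.

For $a\in A_k$, we have $c_i\in C_a$ exactly when $k\in\{i,i+1\}$. Distinct $i,k\in\mathbb Z_3$ cannot satisfy both $k=i+1$ and $i=k+1$, so cycle pins of the same rule are compatible. Finally, $J\ne\varnothing$ gives $c_1,c_2\notin C_*$, so the pattern pin is compatible with the cycle pins.

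*Step 2: definition of $d$.* Call a face $D=[L,U]$ *$r$-active* if $D\subseteq F_r$ and, for some $x\in D$, the set $x\setminus N$ is a nonempty union of blocks of $r$. By (2), a face is active for at most one rule. If $D$ is not active, put $d(D):=U$.

If $D$ is $r$-active, let
$$\Lambda:=\{i\mid L\cap A_i\ne\varnothing\},\qquad \Upsilon:=\{i\mid A_i\subseteq U\},\qquad z:=\big(L\cup(U\setminus P)\big)\cap N.$$
Then $\Lambda\subseteq\Upsilon$ and $\Upsilon\ne\varnothing$. Attach to $D$ the list
$$(0,2,1)\ \text{ if } z\cap K=K\setminus P,\qquad\qquad(2,1,0)\ \text{ otherwise.}$$
In either list, every entry $i$ other than the first is preceded by $i+1$. Let $G:=\Lambda$ if $\Lambda\neq\varnothing$. Otherwise let $G:=\{i\}$, where $i$ is the first entry of the list that belongs to $\Upsilon$. Put
$$d(D):=z\cup\bigcup_{i\in G}A_i .$$
This point lies in $D$ and includes a block of $r$.

*Step 3: $d$ is a selector.* Let $D'=[L',U']$ satisfy $L\subseteq L'\subseteq d(D)\subseteq U'\subseteq U$.

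If $D$ is not active, then $U'=U$. Were $D'$ $r$-active, $D$ would lie in $F_r$ and contain the same witness, so it would be $r$-active too. Thus $d(D')=U$.

If $D$ is $r$-active, then so is $D'$, with witness $d(D)$. We have $L'\cap P=L\cap P$ and $(U'\cap N)\setminus P=(U\cap N)\setminus P$. So $D'$ has the same $z$ and the same list. Its sets $\Lambda'$ and $\Upsilon'$ satisfy
$$\Lambda\subseteq\Lambda'\subseteq G\subseteq\Upsilon'\subseteq\Upsilon .$$
If $\Lambda\neq\varnothing$, then $\Lambda'=G$. If $\Lambda=\varnothing$ and $G=\{i\}$, then either $\Lambda'=\{i\}$, or $\Lambda'=\varnothing$ and $i$ is the first entry of the list in $\Upsilon'$. In every case $d(D')=d(D)$.

*Step 4: condition (1).* Let $D=[L,U]\in\mathcal B$, and let $(C,c)$ be a patch of $r$ with $d(D)\in C$ and $c\in D$.

Suppose that $D$ is not active. Then $U\in C\subseteq F_r$, so $D\subseteq F_r$. The patch is not a pin, since otherwise $c$ would make $D$ active. It is therefore a range patch, and $U\in C$ gives $D\subseteq C$.

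Suppose now that $D$ is active. By (2) it is $r$-active. There are four cases.

*Case 1: $C=[\varnothing,V\cup A^r]$ belongs to a range patch.* We have $(U\cap N)\setminus P\subseteq z\subseteq V$ and $P\subseteq K\subseteq V$. Hence $D\subseteq C$.

*Case 2: the patch is the pattern pin.* From $z\cap J=P$ we get $P\subseteq L$ and $U\cap(J\setminus P)=\varnothing$. Hence $D\subseteq C$.

*Case 3: the patch is $(C_a,c_i)$ and $\Lambda\neq\varnothing$.* Then $i\in G=\Lambda$, so $L$ contains some $a'\in A_i$. The pin $(C_{a'},c_i)$ captures $D$.

*Case 4: the patch is $(C_a,c_i)$ and $\Lambda=\varnothing$.* Then $G=\{i\}$. Since $c_i\in D$, we also have $i+1\in\Upsilon$, so $i$ heads the list.

If $i=2$, then $c_2\in D$ gives $L\cap N\subseteq K\setminus P\subseteq U$. This yields $z\cap K=K\setminus P$, which contradicts the choice of list. So $i=0$ and $z\cap K=K\setminus P$. The last equation gives $L\cap P=\varnothing$ and $K\setminus P\subseteq U$, while $c_0\in D$ gives $L\cap N\subseteq P\subseteq U$. Together with $\Lambda=\varnothing$, these imply $L=\varnothing$ and $K\subseteq U$.

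Thus $V:=U\cap N$ is in the range of $r$. By (c), either $D$ is the face of a pin, which captures it, or $V\in\mathcal V$ and the range patch $([\varnothing,V\cup A^r],x_V)$ captures it.

Lemma 1 now gives the required CPS. ∎

### 4.2 Dependency Formulae via Rules

*Proof of Theorem 1.* **Normal form.** We use Tseitin's transformation [22]. For each subformula $\chi$ of the matrix, including the variables, add an existential variable $y_\chi$ that depends on all of $W$. Replace the matrix by clauses saying that each $y_\chi$ is correctly computed from its immediate subformulae, or from the variable $\chi$, and that the variable of the whole matrix is true. For example, $\chi=\bigvee_n\chi_n$ contributes $\neg y_\chi\vee\bigvee_ny_{\chi_n}$ and the clauses $y_\chi\vee\neg y_{\chi_n}$.

This preserves truth on every $\mathcal W$. We obtain countably many countable clauses, each with at least one existential literal and at most one universal literal. If $\mathsf H$ is finite, we first make all connectives binary, so that each clause has at most three literals.

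Enumerate the existential literals. If $\ell$ is $y$ or $\neg y$, write $W_\ell:=W_y$, and let $\bar\ell$ be the opposite literal.

**Tests.** Let $\mathrm{Sym}$ contain three symbols $\mathsf t_\ell,\mathsf f_\ell,\mathsf v_\ell$ for each existential literal $\ell$. Let $\Theta$ contain one *test* for each clause $\gamma$ and one for each existential literal $\ell$. A test $\theta$ has a *scope* $M_\theta$ and a nonempty set of *answers* $O_\theta\subseteq M_\theta$:
$$
\begin{aligned}
M_\gamma&:=\{\mathsf t_\ell,\mathsf f_\ell\mid \ell\in\gamma\text{ existential}\}, & O_\gamma&:=\{\mathsf t_\ell\mid\ell\in\gamma\text{ existential}\},\\
M_\ell&:=\{\mathsf t_\ell,\mathsf f_\ell,\mathsf v_\ell,\mathsf v_{\bar\ell}\}, & O_\ell&:=\{\mathsf f_\ell,\mathsf v_\ell\}.
\end{aligned}
$$
An assignment $w\subseteq W$ is *relevant* to $\theta$ unless $\theta$ is a clause with a universal literal that is true at $w$. The relevant assignments form an interval $w^0_\theta\subseteq w\subseteq w^1_\theta$. Put
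$$N:=W\sqcup\mathrm{Sym}\sqcup\Theta,\qquad Q_\theta:=\mathrm{Sym}\cup(\Theta\setminus\{\theta\}),\qquad V(\theta,w):=w\cup Q_\theta .$$
The *code* of a symbol $\sigma$ is $\hat\sigma:=\{\sigma\}\cup\{\theta\mid\sigma\notin M_\theta\}$. Thus
$$\hat\sigma\subseteq Q_\theta\iff\sigma\in M_\theta.\tag{3}$$

**Rules.** Each test $\theta$ contributes the following rules, all with $K':=w^1_\theta\cup Q_\theta$:

* one rule with $K:=w^0_\theta\cup Q_\theta$, $J:=O_\theta$ and $P:=\varnothing$;
* for $\sigma\in O_\theta$ and $k\in Q_\theta\setminus\{\sigma\}$, a rule with the same $K$, with $J:=\{\sigma,k\}$ and $P:=\{\sigma\}\cup(\{k\}\setminus\hat\sigma)$;
* if $\theta=\ell$, then for $k\in W\setminus W_\ell$, a rule with $K:=\{k\}\cup Q_\ell$ and $J=P:=\{\mathsf v_\ell,k\}$.

Let $R$ be this family, and put $\Gamma(\mathsf H):=\Gamma(R)$.

The sets in the range of some rule are the sets $V(\theta,w)$ with $w$ relevant to $\theta$. Such a set determines $\theta$ and $w$, and it lies only in ranges of rules of $\theta$. Call $x\subseteq V(\theta,w)$ *legal* if it avoids the pattern of every rule whose range contains $V(\theta,w)$. The first kind of rule makes $x$ contain an answer, and the second makes it agree with the code of that answer. So $x$ is legal exactly when
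$$x\setminus W=\hat\sigma\text{ for some }\sigma\in O_\theta,\qquad\text{and}\qquad x\cap W\subseteq W_\ell\ \text{ if }\sigma=\mathsf v_\ell .$$
We call $\sigma$ the symbol of $x$.

**Proof of 1.** Let $\mu$ satisfy $\Gamma(\mathsf H)$ over $\mathcal B_{\rm all}$. Write $\mu^{\theta,w}$ for its measure given the face $[\varnothing,V(\theta,w)]$. For relevant $w$, this measure is concentrated on legal points, by Proposition 1 and the countability of $R$.

Say that $\ell$ is *asserted at $w$* if $\mu^{\ell,w}$ gives probability one to the symbol $\mathsf v_\ell$. Suppose that $\ell$ is asserted at $w$, that $\bar\ell$ is asserted at $w'$, and that $w\cap W_\ell=w'\cap W_\ell$. By (3) and legality, each of $\mu^{\ell,w}$ and $\mu^{\bar\ell,w'}$ is concentrated on the face of the other. By Remark 1 they are equal, which is impossible.

Define $g_y(e):=1$ if $y$ is asserted at some $w$ with $w\cap W_y=e$, and $g_y(e):=0$ otherwise. By the previous paragraph, every literal asserted at $w$ is true at $w$ under these functions.

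Let $\gamma$ be a clause. An irrelevant $w$ satisfies it, so let $w$ be relevant. By countable additivity, $\mu^{\gamma,w}$ gives positive mass to some symbol $\mathsf t_\ell$ with $\ell\in\gamma$. By (3), the points with this symbol lie in the face of $\mu^{\ell,w}$. If $\ell$ were not asserted at $w$, then $\mu^{\ell,w}$ would give positive mass to points with symbol $\mathsf f_\ell$, and these lie in the face of $\mu^{\gamma,w}$. By Remark 1, $\mu^{\gamma,w}$ would give them positive mass too, although $\mathsf f_\ell\notin O_\gamma$. Hence $\ell$ is asserted, and $\gamma$ holds at $w$.

**Proof of 2.** Let functions $g_y$ witness truth on $\mathcal W(\mathcal B)$. Let $\mathcal V$ consist of the sets $V(\theta,w)$ with $w\in\mathcal W(\mathcal B)$ relevant to $\theta$. Then (c) of Proposition 2 holds. Put
$$
x_{V(\theta,w)}:=
\begin{cases}
w\cup\hat{\mathsf t}_\ell&\text{if $\theta$ is a clause and $\ell$ is its first existential literal true at $w$,}\\
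w\cup\hat{\mathsf f}_\ell&\text{if $\theta=\ell$ is false at $w$,}\\
(w\cap W_\ell)\cup\hat{\mathsf v}_\ell&\text{if $\theta=\ell$ is true at $w$.}
\end{cases}
$$
These points are legal, which is (b).

For (a), let $x$ and $x'$ be the points chosen for $(\theta,w)$ and $(\theta',w')$, and assume $x\subseteq V(\theta',w')$ and $x'\subseteq V(\theta,w)$. By (3), their symbols $\sigma,\sigma'$ belong to $M_\theta\cap M_{\theta'}$.

Suppose first that neither is a $\mathsf v$-symbol. Then $w\subseteq w'\subseteq w$. If one symbol is $\mathsf f_\ell$, the other is $\mathsf t_\ell$ or $\mathsf f_\ell$, and it is not $\mathsf t_\ell$ because $\ell$ is false at $w$. If the symbols are $\mathsf t_\ell$ and $\mathsf t_{\ell'}$, then both literals are true and belong to both clauses, so $\ell=\ell'$. Hence $x=x'$.

Otherwise we may assume $\sigma=\mathsf v_\ell$. Then $\theta=\ell$ and $\theta'\in\{\ell,\bar\ell\}$. As $x\supseteq w\cap W_\ell$ and $x'\supseteq w'\cap W_\ell$, we get $w\cap W_\ell=w'\cap W_\ell$. So $\ell$ is true at $w'$. If $\theta'=\bar\ell$, then $\sigma'=\mathsf f_{\bar\ell}\notin M_\ell$, a contradiction. Hence $\theta'=\ell$ and $x'=x$.

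Proposition 2 and Remark 2 now apply.

**Proof of 3.** For finite $\mathsf H$, all the sets above have polynomial size and can be listed in polynomial time. Consider a rule $r$ of a test with $u\in\{0,1\}$ universal literals. The face $F_r$ has length at most $3+1+u$. A pin adds at most $\max(2,|O_\theta|)$ literals, and $u+\max(2,|O_\theta|)\le3$. The total is at most $7$.

For effective $\mathsf H$, membership in the clauses is uniformly decidable. So, in turn, is membership in the scopes, the codes, the components of the rules, the points $c^r_i$ and the conditions of the pins. ∎

## 5 Complexity

**Theorem 2 (NEXPTIME-Completeness).** *Let $X$ be countably infinite and let $\mathcal B_{\rm fin}\subseteq\mathcal B\subseteq\mathcal B_{\rm all}$. Satisfiability of finite formulae over $\mathcal B$ is NEXPTIME-complete. It is hard already for conjunctions of certainty statements whose conditions have length at most $7$. The same holds over $\mathcal B_{\rm all}$ when $X$ is a finite set given with the input.*

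We do not claim that $7$ is optimal. The upper bound covers all players, thresholds and nesting depths. It needs an argument, because the chain rule is a nonlinear system with exponentially many unknowns.

### 5.1 Finite Models

Let $\varphi$ be a finite formula, and let $X_0\subseteq X$ be a finite nonempty set that contains its propositions. Let $\mathrm{Sub}_j$ be the set of its subformulae of the form $\mathbf p^\alpha_{j,B}(\psi)$. A pair $(s,\tau)$, with $s\subseteq X_0$ and $\tau_j\subseteq\mathrm{Sub}_j$ for each $j$, *evaluates* every subformula of $\varphi$. Propositions are read from $s$, members of $\mathrm{Sub}_j$ are read from $\tau_j$, and connectives are treated as usual.

**Definition 8 (Certificate).** A *certificate* for $\varphi$ consists of nonempty sets $T^0_j\subseteq\wp(\mathrm{Sub}_j)$ such that:

* some $(s,\tau)\in\wp(X_0)\times\prod_jT^0_j$ evaluates $\varphi$ as true;
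* for every $j$ and $\tau_j\in T^0_j$, there is a CPS $\mu$ on $\wp(X_0)\times\prod_{i\neq j}T^0_i$, over all conditions on $X_0$, such that a formula $\mathbf p^\alpha_{j,B}(\psi)\in\mathrm{Sub}_j$ belongs to $\tau_j$ if and only if
$$\mu_B\{(s,\tau_{-j})\mid(s,\tau_j,\tau_{-j})\text{ evaluates $\psi$ as true}\}\ge\alpha .$$

**Lemma 3 (Filtration).** *If $\mathcal B_{\rm fin}\subseteq\mathcal B\subseteq\mathcal B_{\rm all}$, then $\varphi$ is satisfiable over $\mathcal B$ if and only if it has a certificate. In particular, its satisfiability is the same for all such $\mathcal B$ and all countable $X\supseteq X_0$.*

*Proof.* In a model of $\varphi$, let $\pi_j(t_j)$ be the set of members of $\mathrm{Sub}_j$ that hold for $t_j$. This map is measurable. Let $T^0_j$ be its image. A subformula holds at $(s,t)$ exactly when $(s\cap X_0,\pi(t))$ evaluates it as true. Given $\tau_j\in T^0_j$, choose $t_j$ with $\pi_j(t_j)=\tau_j$, and take the image of its beliefs under $(s,t)\mapsto(s\cap X_0,\pi_{-j}(t_{-j}))$. Under each of these beliefs $\pi_j=\tau_j$ almost surely, so the image is the required CPS.

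Conversely, take the sets $T^0_j$ of a certificate as type spaces. Extend the CPS of $\tau_j$ by Lemma 2, and take its product with $\delta_{\tau_j}$. By induction on subformulae, truth at $(s,\tau)$ agrees with evaluation at $(s\cap X_0,\tau)$. ∎

### 5.2 Sparse Systems

Small supports give the NP upper bound in [11]. The next lemma obtains one small support that serves all conditions at once.

Let $\Omega$ be a finite set, and let $\mathcal C$ be a family of nonempty subsets that is closed under nonempty intersections. A CPS over $\mathcal C$ is defined as in Definition 1. Fix $B_1,\dots,B_m\in\mathcal C$ and $E_1,\dots,E_m\subseteq\Omega$.

**Lemma 4 (Sparsification).** *For every CPS $\mu$ over $\mathcal C$, there are a CPS $\mu'$ and a set $Z\subseteq\Omega$ with $|Z|\le2m$ such that:*

* *$\mu'_{B_k}(Z)=1$ and $\mu'_{B_k}(E_k)=\mu_{B_k}(E_k)$ for all $k$;*
* *every $\mu'_B$ is concentrated on $Z$ or is a Dirac measure.*

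*Proof.* By Carathéodory's theorem for cones in $\mathbb R^{2m}$, there is a function $g:\Omega\to[0,\infty)$, with support $Z$ of size at most $2m$, such that
$$\sum_{x\in\Omega}g(x)\mu_{B_k}(x)=1,\qquad\sum_{x\in E_k}g(x)\mu_{B_k}(x)=\mu_{B_k}(E_k)\qquad(k\le m).$$
Order $\Omega$ linearly. If $\mu_B(Z)>0$, let $\mu'_B$ be the normalization of $g\mu_B$. Otherwise let it be the Dirac measure at the least point of the support of $\mu_B$. Only the chain rule needs checking.

Let $B\subseteq C$ and $\mu'_C(B)>0$. Then $\mu_C(B)>0$, so $\mu_B=\mu_C(\cdot\mid B)$. If $\mu_C(Z)>0$, then $\mu_C(B\cap Z)>0$, and $\mu'_B$ is the normalized restriction of $g\mu_C$ to $B$. If $\mu_C(Z)=0$, then $\mu_B(Z)=0$. In that case the least point of the support of $\mu_C$ lies in $B$, so it is also the least point of the support of $\mu_B$. ∎

*Proof of Theorem 2.* Truth of finite dependency formulae, known as DQBF, is NEXPTIME-complete [19]. Hardness therefore follows from Theorem 1 and Lemma 3.

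For membership, let $X_0$ consist of the propositions of $\varphi$, adding one if there are none. Guess the sets $T^0_j$ for the players that occur in $\varphi$, and check the first requirement of Definition 8. The second consists of exponentially many problems of the following form. We are given $\Omega$ and $\mathcal C$ of exponential size, and $m\le|\varphi|$ constraints $\mu_{B_k}(E_k)\bowtie_k\alpha_k$, where $\bowtie_k$ is $\ge$ or $<$. We must verify that some CPS meets them.

Guess a set $Z$ with $|Z|\le2m$ and nonempty supports $Z_B\subseteq B$ for all $B\in\mathcal C$. Check that:

* each $Z_B$ is a subset of $Z$ or a singleton, and $Z_{B_k}\subseteq Z$ for all $k$;
* $Z_B=Z_C\cap B$ whenever $B\subseteq C$ and $Z_C\cap B\ne\varnothing$.

Fix $z_k\in Z_{B_k}$. Then decide whether there are positive reals $q_{xy}$, for $x,y\in Z$, such that $q_{xy}q_{yz}=q_{xz}$ whenever $x,y,z\in Z$ lie in a common $Z_B$, and
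$$\sum_{x\in Z_{B_k}\cap E_k}q_{xz_k}\ \bowtie_k\ \alpha_k\sum_{x\in Z_{B_k}}q_{xz_k}\qquad(k\le m).$$
There are at most $|Z|^3$ distinct equations, so this is an existential sentence over the reals of size polynomial in $|\varphi|$. Such sentences are decidable in polynomial space [3], hence in exponential time.

If a suitable CPS exists, take it as in Lemma 4 and guess its supports. Put $q_{xy}:=\mu_B(x)/\mu_B(y)$ when $x,y\in Z_B$, which does not depend on $B$ by Remark 1. Set the other unknowns to $1$. The procedure then accepts.

Conversely, suppose that it accepts. For $Z_B\subseteq Z$, choose $z\in Z_B$ and let $\mu_B(x)$ be proportional to $q_{xz}$ on $Z_B$. Then $\mu_B(x)/\mu_B(y)=q_{xy}$ for $x,y\in Z_B$. For the other $B$, take the Dirac measure on $Z_B$. The checks on the supports give the chain rule, and the displayed inequalities give the constraints. ∎

The nonlinear step is needed: a satisfiable formula may have no model with rational probabilities.

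**Example 1 (Irrational Beliefs).** Let $X=\{b,e_1,e_2,e_3\}$, $s_i:=\{e_i\}$ and $s_i':=\{e_i,b\}$. Let $B_i$ be the condition $\neg e_i$. One finite formula says that:

* each $\mu_{B_i}$ is concentrated on the four points $s_k,s'_k$ with $k\ne i$;
* $\mu_{B_1}\{s_2,s_2'\}=\mu_{B_1}\{s_2',s_3\}=\tfrac12$ and $\mu_{B_2}\{s_1,s_1'\}=\mu_{B_2}\{s_1',s_3\}=\tfrac12$;
* $\mu_{B_3}(s_1')=\mu_{B_3}(s_2)=\tfrac15$.

By Remark 1, the probability of $b$ within the pair $\{s_k,s_k'\}$ is the same under both measures that give the pair positive mass. The second item makes it the same for all three pairs. Hence $\xi:=\mu_{B_3}(s_1)$ satisfies $\xi(\tfrac35-\xi)=\tfrac1{25}$, that is, $\xi=(3\pm\sqrt5)/10$. Either value gives three compatible patches. Their faces contain $\varnothing$, so Lemma 1 with the top selector extends them to a CPS over $\mathcal B_{\rm all}$.

**Corollary 1 (Length of Finite Proofs).** *There is $\varepsilon>0$ with the following property. Let $X$ be countably infinite, and take any sound and complete proof system for the finite formulae valid over $\mathcal B_{\rm fin}$ whose proofs can be checked in polynomial time. Then infinitely many valid formulae $\varphi$ have no proof of size at most $2^{|\varphi|^\varepsilon}$.*

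*Proof.* Consider the set of codes $u$, with padding allowed, of nondeterministic machines that do not accept $u$ within $4^{|u|}$ steps. It lies in co-NEXPTIME and, by diagonalization, not in $\mathrm{NTIME}(2^n)$. By Theorem 2 it reduces to validity, with formulae of length at most $n^c$ for some $c$ and all large $n$. If the claim failed for $\varepsilon=1/(2c)$, guessing a proof would recognize this set in nondeterministic time $2^{O(\sqrt n)}$. ∎

## 6 Non-locality

We next count the conditions that are needed to expose an inconsistency.

**Theorem 3 (Non-locality).** *Let $X$ be countably infinite.*

1. *For every $n\ge1$ there is a set $\Gamma_n$ of certainty statements, of size polynomial in $n$ and with conditions of length at most $7$, that is unsatisfiable over $\mathcal B_{\rm fin}$. It is satisfiable over every family consisting of its own conditions and fewer than $2^n$ others.*
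2. *There is a computable set $\Gamma_\omega$ of certainty statements, with infinite conditions allowed, that is unsatisfiable over $\mathcal B_{\rm all}$. It is satisfiable over every family consisting of its own conditions and fewer than $2^{\aleph_0}$ others.*

*Proof.* For $n\le\omega$, let $\mathsf H_n$ have universal variables $(w_k)_{k<n}$, existential variables $(y_k)_{k<n}$ that depend on nothing, and matrix
$$\bigvee_{k<n}\neg(w_k\leftrightarrow y_k).$$
It says that some sequence differs from every sequence. So it is false, but it is true on every proper subset of $\wp(W)$.

Let $\Gamma_n:=\Gamma(\mathsf H_n)$. Each additional condition contributes at most one element to $\mathcal W(\mathcal B)$. Theorem 1 therefore gives both claims over the set $X_n$ of propositions of $\Gamma_n$.

For $n=\omega$, identify $X_n$ with $X$. For finite $n$, embed $X_n$ in $X$. Unsatisfiability persists by Lemma 3. Satisfiability persists by Lemma 2, because $\iota^{-1}$ fixes the conditions of $\Gamma_n$ and does not increase the number of the others. ∎

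Call a calculus *local* if, whenever it derives $\varphi$ from $\Gamma$, the formula $\varphi$ follows from $\Gamma$ over every family that contains the conditions occurring in $\Gamma$ or in the derivation. Here a derivation includes the derivations of the theorems that it uses. Calculi built from the laws of probability, introspection and instances of the chain rule for named conditions are local.

**Corollary 2.** *In a local calculus, every derivation of $\neg\top$ from $\Gamma_n$ mentions at least $2^n$ conditions, and every derivation of $\neg\top$ from $\Gamma_\omega$ mentions $2^{\aleph_0}$ conditions.*

The second bound is exact, since there are only $2^{\aleph_0}$ conditions. Over $\mathcal B_{\rm all}$, a strongly complete local calculus thus needs derivations of size continuum even for a computable set of finitary premises.

## 7 Non-absoluteness

A *$\Sigma^2_1$ sentence* has the form "there is $\mathcal A\subseteq\wp(\mathbb N)$ such that $\psi$", where $\psi$ is a sentence of second-order arithmetic with a predicate for $\mathcal A$.

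**Theorem 4 (Satisfiability and the Continuum).** *Let $X$ be countably infinite, and allow infinite conditions in formulae.*

1. *There is a computable set of certainty statements that is satisfiable over $\mathcal B_{\rm all}$ if and only if $2^{\aleph_0}=\aleph_1$.*
2. *From any $\Sigma^2_1$ sentence one can compute an index for a computable set of certainty statements that is satisfiable over $\mathcal B_{\rm all}$ if and only if the sentence is true.*

*Proof.* By Theorem 1, it suffices to give effective dependency formulae. A *real variable* is a block of countably many Boolean variables. Equality of two real variables is a countable conjunction of equivalences.

(1) Sierpiński's theorem [21] states that $2^{\aleph_0}=\aleph_1$ if and only if $\wp(\mathbb N)^2$ is the union of a set with countable vertical sections and a set with countable horizontal sections.

Take universal real variables $u,v,u',v'$. For $n\in\mathbb N$, take existential variables $a_n,b_n$ that depend on $(u,v)$, and $a'_n,b'_n$ that depend on $(u',v')$. The matrix is the conjunction of $\bigvee_n(a_n\vee b_n)$ and, for all $n$, of
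$$
\begin{aligned}
u=u'\wedge v=v'&\ \to\ (a_n\leftrightarrow a'_n)\wedge(b_n\leftrightarrow b_n'),\\
u=u'\wedge a_n\wedge a'_n&\ \to\ v=v',\\
v=v'\wedge b_n\wedge b'_n&\ \to\ u=u'.
\end{aligned}
$$
The first line makes the primed and unprimed variables define the same subsets of the plane. So the formula says that the plane is covered by countably many sets with at most one point in each vertical section, together with countably many sets with at most one point in each horizontal section. This is Sierpiński's condition.

(2) Code numbers by singletons. A $\Sigma^2_1$ sentence is then an existential second-order sentence about $\wp(\mathbb N)$ with finitely many arithmetical relations. By the theorem of Enderton and Walkoe [9, 23], it can be effectively rewritten as
$$\exists f_1\dots\exists f_m\ \forall u_1\dots\forall u_k\quad\rho\big(\bar u,f_1(\bar u^1),\dots,f_m(\bar u^m)\big),$$
where $\rho$ is quantifier-free in those relations and each $\bar u^i$ is a subtuple of $\bar u$.

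Make the bits of $\bar u$ universal. Make the bits of $f_i(\bar u^i)$ existential, depending on the bits of $\bar u^i$. The relation $\rho$ is arithmetical, so replacing its number quantifiers by conjunctions and disjunctions gives an effective matrix. ∎

Since the continuum hypothesis is independent of ZFC [6, 7], so is the satisfiability of the set in part 1, provided that ZFC is consistent.

**Remark 3.** The level $\Sigma^2_1$ is exact. Conditions and probability measures on $S$ are coded by reals, so a CPS over $\mathcal B_{\rm all}$ is a function on the reals whose axioms quantify only over reals. By Remark 2, the satisfiability of a computable set of certainty statements is therefore itself a $\Sigma^2_1$ sentence. Over a countable family, in contrast, the whole CPS is coded by one real, and satisfiability is $\Sigma^1_1$ in the data.

The last consequence applies to calculi that need not be local.

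**Corollary 3 (No Countable Calculus).** *Let $X$ be countably infinite. Suppose that the derivations of a calculus are coded by reals, and that their correctness is definable without parameters in second-order arithmetic. Then the calculus is not both strongly sound and strongly complete over $\mathcal B_{\rm all}$, even for computable sets of certainty statements.*

*Proof.* Every sentence of second-order arithmetic is $\Sigma^2_1$. If the calculus were strongly sound and strongly complete, such a sentence would be false exactly when the set assigned to it by Theorem 4 has a refutation. Truth in second-order arithmetic would then be definable in second-order arithmetic, contrary to Tarski's theorem. ∎
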